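# On Unavoidable Singularities in the Representation of a Function as a Difference of Two Convex Functions

Claude

*Autonomous unpublished manuscript*

A point is called unavoidable for a d.c. function $f$ if, in every local representation $f=g-h$ with $g,h$ convex, neither term is differentiable there. We prove that the sets of unavoidable points of d.c. functions on $R^n$ are exactly the countable unions of compact nowhere dense subsets of d.c. hypersurfaces. Each such set occurs for a function of class $C^{1,\omega}$, for any concave modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$.

For the same moduli and $n\ge2$ we construct a d.c. supremum of uniformly $C^{1,\omega}$ functions which is not, on any ball, the sum of a convex and a differentiable function. Thus the $C^2$ bound in a theorem of Shapiro and Yomdin cannot be replaced by any such $C^{1,\omega}$ bound, even for functions known to be d.c. For $n\ge3$ we also construct a d.c. function of class $C^1$ which has no unavoidable points and is not a difference of differentiable convex functions.

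## Introduction

Shapiro and Yomdin [10] proved that a supremum of a $C^2$-bounded family is locally of the form $g-h$, with $g,h$ convex and $h$ smooth (see also Rockafellar [9]). They called such functions subconvex and characterized them by the local inequality
$$(v_2-v_1,x_2-x_1)\ge-K|x_2-x_1|^2,\qquad v_i\in\partial_cf(x_i),$$
where $\partial_cf$ is the Clarke generalized gradient. Subconvex functions are d.c. and quasidifferentiable in the sense of Pshenichnyi, that is, $f'(x,\cdot)$ is convex. We ask how much smoothness of $h$ survives when these two properties are kept and the inequality is weakened.

Weaker inequalities lead to the lower-$C^1$ and lower-$C^{1,\alpha}$ functions ([11], [2]). These need not be sums of a convex and a $C^1$ function ([1], Section 2.1), but they need not be d.c. either. On the line, every quasidifferentiable d.c. function has a representation with $h\in C^1$. In the plane, Kopecká and Malý [5] found a d.c. function, strictly differentiable at the origin, with no representation by convex functions differentiable there. Pavlica [6] obtained such a function of class $C^1$. These are the closest earlier results we know. They concern one point, and a $C^1$ example says nothing about sums of a convex and a differentiable function.

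We determine the full extent of this phenomenon. In Section I we show that every d.c. function has a representation in which the common singular set of $g$ and $h$ is *thin*: a countable union of compact nowhere dense subsets of d.c. hypersurfaces. In Section II we show that every thin set is the set of unavoidable points of some function. For $n\ge2$ such a set can have positive $(n-1)$-dimensional measure in every ball. This gives the sharpness of the theorem of [10].

In Section III we show that, for $n\ge3$, singularities which can be avoided one at a time need not be avoidable simultaneously.

## I

Convex functions are assumed finite. A function is d.c. if it is locally a difference of convex functions. A *representation* of $f$ on an open convex set is an equality $f=g-h$ with $g,h$ convex on that set. A d.c. function on $R^n$ has a representation on all of $R^n$ (Hartman [4]).

We write $N(g)$ for the set where $g$ is not differentiable, and $\mathcal H^{n-1}$ for Hausdorff measure. When a unit vector $e$ is fixed, the *jump* of $g$ at $x$ is
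$$j_g(x)=g'(x,e)+g'(x,-e).$$

We often use the following fact ([8], Section 24). If convex functions $g_i$ converge locally uniformly to $g$, if $x_i\to x$, and if $v_i\in\partial g_i(x_i)$, then $(v_i)$ is bounded and its cluster points lie in $\partial g(x)$. In particular, $\operatorname{diam}\partial g(x)$ and $g'(x,e)$ are upper semicontinuous in $(g,x)$.

**Definition 1.1.** A point $x$ is *unavoidable* for a d.c. function $f$ if $x\in N(g)\cap N(h)$ for every representation $f=g-h$ near $x$. The set of such points is denoted by $\Sigma(f)$.

If $f$ is quasidifferentiable and $g$ is differentiable at $x$, then $h'(x,\cdot)$ is both convex and concave. Hence $N(h)\subseteq N(g)$. For such $f$, therefore, $\Sigma(f)$ consists of the points where $h$ can never be differentiable.

**Definition 1.2.** A *d.c. hypersurface* is a set given in some orthonormal coordinates by $x_n=\gamma(x_1,\dots,x_{n-1})$, with $\gamma$ d.c. on $R^{n-1}$. A set is *thin* if it is a countable union of compact sets, each a relatively nowhere dense subset of some d.c. hypersurface.

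For $n=1$ only the empty set is thin. An $F_\sigma$ subset of a thin set is thin.

**Theorem 1.1** (Zajíček [12]). *If $g$ is convex on $R^n$, then $N(g)$ is covered by countably many d.c. hypersurfaces.*

Let $\kappa^+(x)$ and $\kappa^-(x)$ be the infima of $\operatorname{diam}\partial g(x)$ and $\operatorname{diam}\partial h(x)$, respectively, over all representations $f=g-h$ near $x$. Both functions are upper semicontinuous. We first show that, on most lines, at least one of them vanishes at each point.

**Lemma 1.1.** *Let $F$ be convex on $R^n$ and $|e|=1$. For all $a$ in a residual subset of $e^\perp$, every point $x\in a+Re$ has the following properties.*

*(a) The function $v\mapsto(v,e)$ is injective on $\partial F(x)$.*

*(b) For $a'\in e^\perp$ near $a$ there are points $y(a')\in a'+Re$ such that $y(a')\to x$ and $j_F(y(a'))\to j_F(x)$ as $a'\to a$.*

**Proof.** The case $n=1$ is trivial. Let $Z_m$ be the compact set of points $x$, $|x|\le m$, for which $\partial F(x)$ contains vectors $v,w$ with $v-w\perp e$ and $|v-w|\ge1/m$. Let $\pi$ be the orthogonal projection onto $e^\perp$. For (a) it suffices to show that the compact set $\pi(Z_m)$ has measure zero, since it is then nowhere dense.

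Fix $0<\eta<1$. The pairs $(v,w)$ in question form a bounded set. We can therefore partition $Z_m$ into finitely many Borel sets $A$, each associated with one such pair, so that for all $x\in A$ the set $\partial F(x)$ meets the closed balls of radius $\eta/(4m)$ about $v$ and $w$.

Put $\nu=(v-w)/|v-w|$. Monotonicity of $\partial F$ gives
$$|(\nu,x-x')|\le\tfrac\eta2|x-x'|,\qquad x,x'\in A.$$
Thus $A$ lies in the graph of an $\eta$-Lipschitz function over $\nu^\perp$. In particular, $\mathcal H^{n-1}(Z_m)<\infty$. Since $\nu\perp e$, the Jacobian of $\pi$ on this graph is at most $\eta$. The area formula gives
$$\mathcal H^{n-1}(\pi(Z_m))\le\eta\,\mathcal H^{n-1}(Z_m),$$
and we let $\eta\to0$.

For rational $\alpha<\beta$ the function
$$J_{\alpha\beta}(a)=\max_{\alpha\le t\le\beta}j_F(a+te)$$
is upper semicontinuous. Hence the common continuity points of these functions form a residual set. Let $a$ be such a point and $x=a+te$. For every rational interval $[\alpha,\beta]$ containing $t$ we have $\liminf_{a'\to a}J_{\alpha\beta}(a')\ge j_F(x)$. Let the interval shrink to $t$ sufficiently slowly as $a'\to a$, and take for $y(a')$ a point where the maximum is attained. Upper semicontinuity of $j_F$ then gives (b). □

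**Lemma 1.2.** *Let $f=g-h$ be a representation on $R^n$, and let $L=a+Re$ satisfy (a) and (b) for $F=g+h$. Then $\min\{\kappa^+,\kappa^-\}=0$ on $L$. Moreover, for each $\varepsilon>0$, a compact segment of $L$ contains only finitely many points with $\operatorname{diam}\partial F\ge\varepsilon$.*

**Proof.** The jumps of $F$ along a compact segment are summable. Infinitely many points with $\operatorname{diam}\partial F\ge\varepsilon$ would therefore have a cluster point violating (a). This proves the second assertion.

Let $x\in L$. Replacing $f$ by $-f$ if necessary, assume that $j_h(x)\le j_g(x)$. We show that $\kappa^-(x)=0$. By (a), the function $v\mapsto(v,e)$ is injective on both $\partial g(x)$ and $\partial h(x)$. If $j_h(x)=0$, then $h$ is differentiable at $x$ and we are done.

Otherwise let $p_1,p_2$ be the points of $\partial g(x)$ where $(v,e)$ is least and greatest, and let $q_1,q_2$ be the corresponding points of $\partial h(x)$. Fix $0<\lambda<1$ and $0<\eta<\lambda j_h(x)/4$.

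The four functions $g'(\cdot,\pm e)$ and $h'(\cdot,\pm e)$ are upper semicontinuous, and their sum is $j_F$. By (b), the value of each at $y(a')$ tends to its value at $x$.

Take a small open cylinder $W$ about $x$, with axis $L$, so narrow that $y(a')\in W$ whenever $a'+Re$ meets $W$. Let $W_1$ and $W_2$ consist of the points of $W$ strictly below and strictly above the corresponding $y(a')$ in the direction $e$. If $W$ is small enough, then

(1.1) $$\partial g(y)\subset B(p_i,\eta),\qquad\partial h(y)\subset B(q_i,\eta)\qquad(y\in W_i).$$

Indeed, suppose that $y$ lies below $y(a')$ and $v\in\partial g(y)$. Then $(v,e)\le-g'(y(a'),-e)$. As $y\to x$, every cluster point of such vectors belongs to $\partial g(x)$ and has scalar product with $e$ at most $(p_1,e)$. It therefore equals $p_1$. The other three cases are the same.

Let $g_i$ be the supremum of the affine functions supporting $g$ at points of $W_i$, and define $h_i$ in the same way. These convex functions agree with $g$ and $h$, respectively, on $\overline{W_i}$. By (1.1), $g_i-(p_i,\cdot)$ and $h_i-(q_i,\cdot)$ are $\eta$-Lipschitz.

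Put $u_i=g_i-(1-\lambda)h_i$. On each line $a'+Re$ meeting $W$, the function $u_2-u_1$ vanishes at $y(a')$ and has slope at least
$$j_g(x)-(1-\lambda)j_h(x)-4\eta>0.$$
Consequently $g-(1-\lambda)h=\max\{u_1,u_2\}$ on $W$. Set
$$\bar h=\lambda h+(1-\lambda)(h_1+h_2).$$
As in Proposition 1.2 of [10], the function
$$f+\bar h=\max\{g_1+(1-\lambda)h_2,\ g_2+(1-\lambda)h_1\}$$
is convex on $W$. Finally, $\operatorname{diam}\partial\bar h(x)\le\lambda\operatorname{diam}\partial h(x)+4\eta$, which can be made arbitrarily small. □

To join representations we use the regularized maximum, as in Richberg's method [7]. For $\tau>0$ choose a convex $C^\infty$ function $m_\tau$ with $m_\tau(t)=|t|$ for $|t|\ge\tau$, and put
$$M_\tau(a,b)=\tfrac12\big(a+b+m_\tau(a-b)\big).$$
This function is smooth, convex and nondecreasing in each variable. It exceeds $\max\{a,b\}$ by an amount in $[0,\tau/2]$, and equals $\max\{a,b\}$ when $|a-b|\ge\tau$. Also

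(1.2) $$M_\tau(a+c,b+c)=M_\tau(a,b)+c.$$

Let $\mathcal R(f)$ be the set of functions $h$ such that $h$ and $f+h$ are convex on $R^n$. With locally uniform convergence it is a nonempty completely metrizable space.

**Lemma 1.3.** *Let $\kappa^-(x_0)=0$, $h\in\mathcal R(f)$ and $\eta>0$. There is $\tilde h\in\mathcal R(f)$ such that:*

*(a) $|\tilde h(x)-h(x)|\le\eta(1+|x-x_0|)$ for all $x$;*

*(b) $\tilde h-h$ is smooth outside a compact subset of $B(x_0,\eta)$;*

*(c) $\operatorname{diam}\partial\tilde h(x_0)\le\eta$, and $\operatorname{diam}\partial\tilde h(x)\le\max\{\eta,\operatorname{diam}\partial h(x)\}$ for all $x$.*

**Proof.** Take $x_0=0$. Subtracting an affine function, assume that $h\ge h(0)=0$. Put $\delta=\eta/4$. Since $\kappa^-(0)=0$, on some ball $B(0,5\rho)$ with $5\rho<\min\{1,\eta\}$ there is a convex $\delta$-Lipschitz function $\bar h$ such that $\bar h(0)=0$ and $f+\bar h$ is convex. Let
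$$v(x)=4\delta\big(\sqrt{|x|^2+\rho^2}-2\rho\big).$$
Then $h+v-\bar h$ equals $-4\delta\rho$ at zero, and is at least $4\delta\rho$ for $4\rho\le|x|<5\rho$. Define
$$\tilde h=M_{\delta\rho}(h+v,\bar h)\quad\text{for }|x|<5\rho,\qquad\tilde h=h+v\quad\text{for }|x|>4\rho.$$
The definitions agree on the overlap. By (1.2), both $\tilde h$ and $f+\tilde h$ are locally convex, hence convex.

Properties (a) and (b) follow from the formulas. Near zero we have $\tilde h=\bar h$. At any point of $B(0,5\rho)$ the chain rule gives
$$\partial\tilde h=\theta(\partial h+\nabla v)+(1-\theta)\partial\bar h$$
for some $\theta\in[0,1]$. This proves (c). □

**Theorem 1.2.** *Every d.c. function $f$ on $R^n$ has a representation $f=g-h$ on $R^n$ for which $N(g)\cap N(h)$ is thin. Furthermore,*

(1.3) $$\Sigma(f)=\{x:\kappa^+(x)>0,\ \kappa^-(x)>0\},$$

*and this set is thin.*

**Proof.** For $h\in\mathcal R(f)$ put
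$$d_h(x)=\min\{\operatorname{diam}\partial h(x),\operatorname{diam}\partial(f+h)(x)\}.$$
For a unit vector $e$, a nonempty open set $U\subseteq e^\perp$ and an integer $m\ge1$, let $O(e,U,m)$ consist of those $h$ for which some $a\in U$ satisfies

(1.4) $$d_h(a+te)<1/m\qquad(|t|\le m).$$

This set is open by upper semicontinuity. We show that it is dense.

Given $h$, put $g=f+h$ and choose $a\in U$ by Lemma 1.1 for $F=g+h$. By Lemma 1.2, both $\partial g$ and $\partial h$ have diameter less than $1/m$ on the segment in (1.4), except at finitely many points. At each exceptional point, $\kappa^-$ or $\kappa^+$ vanishes. Apply Lemma 1.3 successively at these points, to $f$ or to $-f$ as appropriate, with $\eta<1/m$ so small that the balls are disjoint. By (b) and (c), the resulting element of $\mathcal R(f)$ satisfies (1.4). By (a), it tends to $h$ as $\eta\to0$.

Let $e$ run through a countable dense set of directions, and $U$ through a countable base of $e^\perp$. By Baire's theorem, some $h$ belongs to all the sets $O(e,U,m)$. For this $h$, the points $a$ satisfying (1.4) form an open dense subset of $e^\perp$. Thus, in each chosen direction, a dense set of lines misses
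$$C=\{d_h>0\}=N(h)\cap N(f+h).$$

The set $C$ is $F_\sigma$. By Theorem 1.1 it is a countable union of compact subsets of d.c. hypersurfaces. None of these subsets has relative interior. Indeed, an open piece of a Lipschitz graph meets an open set of lines in every direction close to the vertical. Hence $C$ is thin.

Suppose that $\kappa^-(x)=0$. By Lemma 1.3, the open sets $\{h:\operatorname{diam}\partial h(x)<1/m\}$ are dense in $\mathcal R(f)$. An element of their intersection is differentiable at $x$, so $x\notin\Sigma(f)$. The case $\kappa^+(x)=0$ is symmetric, and the other inclusion in (1.3) is immediate. Thus $\Sigma(f)$ is an $F_\sigma$ subset of $C$, and is thin. □

**Corollary 1.1.** *A d.c. function which is quasidifferentiable everywhere on $R^n$ has a representation $g-h$ with $h$ differentiable outside a thin set. For $n=1$ one can take $h\in C^1$.*

## II

In this section $n\ge2$, unless stated otherwise. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes only at zero. We fix a modulus satisfying

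(2.1) $$\omega(t)/t\to\infty\qquad(t\to0^+).$$

Examples are $t^\alpha$ with $0<\alpha<1$, and moduli equal to $t\log(1/t)$ near zero.

We shall place small oscillating pieces near a given thin set, so that one convex function compensates for all of them. Forcing a singularity by oscillations that accumulate at it goes back to the one-point examples of [5] and [6]. The first lemma is a form of Richberg's smoothing [7]. We include its proof.

**Lemma 2.1.** *Let $\varphi-|x|^2$ be convex and $K\subset R^n$ closed. Let $B_j$ be closed balls forming a locally finite family in $R^n\setminus K$, and let $\varepsilon_j>0$. There is a convex function $\tilde\varphi$ on $R^n$, smooth with positive definite Hessian outside $K$, such that $0\le\tilde\varphi-\varphi\le\varepsilon_j$ on $B_j$.*

**Proof.** Cover $R^n\setminus K$ by open balls $U_i=B(a_i,r_i)$ whose closed doubles form a locally finite family in that set. Put $\varphi_0=\varphi$, and suppose that $\varphi_{i-1}-(\frac12+2^{-i})|x|^2$ is convex.

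Choose $0<t\le2^{-i-1}r_i^2$ and a mollification $\varphi^*$ of $\varphi_{i-1}$ with error less than $t/2$ on $2U_i$. Define
$$\varphi_i=M_{t/2}\big(\varphi_{i-1},\ \varphi^*+t(2-|x-a_i|^2/r_i^2)\big)$$
on $2U_i$, and $\varphi_i=\varphi_{i-1}$ elsewhere. The formulas agree near the boundary of $2U_i$. The function $\varphi_i$ is smooth on $U_i$ and wherever $\varphi_{i-1}$ was smooth. By (1.2), $\varphi_i-(\frac12+2^{-i-1})|x|^2$ is convex. Also $0\le\varphi_i-\varphi_{i-1}\le3t$.

Take $t$ so small that $3t\le2^{-i}$, and $3t\le2^{-i}\varepsilon_j$ for the finitely many $B_j$ meeting $2U_i$. The sequence then converges uniformly and is locally eventually constant outside $K$. Its limit has the required properties. □

Given a segment $I=[P,P+le]$ with $|e|=1$, write points as $P+se+z$ with $z\perp e$.

**Lemma 2.2.** *Let $w>0$ be continuous on $[0,l]$. Let $\varphi_1,\varphi_2$ be convex on $R^n$ and $C^2$ near $I$, with $\partial_s^2\varphi_i>w$ on $I$. For every $\varepsilon>0$ there exist*

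- *a smooth convex $\varepsilon$-Lipschitz function $\psi$ with $\psi(0)=0$,*
- *a smooth function $\chi(z)\in[0,1]$, equal to $1$ near zero and supported in $|z|<\varepsilon$,*
- *a number $\tau>0$,*

*with the following property. If $u(s)$ is $\tau$-Lipschitz, vanishes outside $[0,l]$, and satisfies $u''\ge-w\mathbf 1_{[0,l]}$ as a distribution, then $\chi u+\psi+\varphi_i$ is convex for $i=1,2$.*

**Proof.** Extend $w$ to a positive continuous function on $R$, and let $\pi$ be the orthogonal projection onto $e^\perp$. By compactness there are $K,\delta>0$ such that
$$D^2\varphi_i-w\,e\otimes e+K\pi\ge\delta\,\mathrm{Id}$$
on $T=\{-r<s<l+r,\ |z|<r\}$ for all small $r$. Choose such an $r<\varepsilon$ with $3Kr<\varepsilon$, and put
$$\psi=3Kr\sqrt{|z|^2+r^2}+\text{const}.$$
Then $D^2\psi\ge K\pi$ on $T$. Take $\chi$ supported in $|z|<r$. As distributions,
$$D^2(\chi u)\ge-w\,e\otimes e-C\tau\,\mathrm{Id},$$
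where $C$ depends only on $\chi$ and $l$. If $C\tau\le\delta$, the sum $\chi u+\psi+\varphi_i$ is convex on $T$. It is also locally convex outside the support of $\chi u$, a compact subset of $T$. Hence it is convex. □

We apply the lemma to particular functions $u$. Choose $0\le s_0<\dots<s_N\le l$, put $\rho_i=s_i-s_{i-1}$ and $w_i=\min_{[s_{i-1},s_i]}w$, and set

(2.2) $$b=\chi(z)u(s),\qquad u(s)=\sum_iw_i\rho_i^2\,\beta\Big(\frac{s-s_{i-1}}{\rho_i}\Big).$$

For a *smooth wave*, $\beta$ is a fixed $C^\infty$ function supported in $(0,1)$, with $|\beta''|\le1$ and $\int|\beta''|\ge\frac12$. For a *broken wave*, $\beta(s)=\max\{0,s(1-s)/2\}$.

As the partition of $[0,l]$ becomes fine, the supremum norm and the Lipschitz constant of $b$ tend to zero, and $\sum w_i\rho_i\to\int w$. The Hessian of $b$ remains bounded below, and for smooth waves it remains bounded above as well. Condition (2.1) implies that, for fixed $C,\varepsilon>0$ and all small $\tau>0$,
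$$\min\{Ct,\tau\}\le\varepsilon\omega(t)\qquad(t\ge0).$$
Consequently, for sufficiently fine partitions, Lemma 2.2 applies and the waves have the following properties.

**(S)** A smooth wave satisfies
$$|\nabla b(x)-\nabla b(y)|\le\varepsilon\omega(|x-y|),\qquad\int_0^l|u''|\ge\tfrac14\int_0^lw.$$
Lemma 2.2 applies to both $b$ and $-b$.

**(B)** A broken wave is smooth outside the hyperplanes $s=s_i$, and its jumps in all directions are nonnegative. At points of differentiability,
$$(\nabla b(x)-\nabla b(y),x-y)\ge-\varepsilon|x-y|\,\omega(|x-y|).$$
Its jumps along each segment $I+z$, with $z\perp e$ small, have sum $\sum w_i\rho_i\ge\frac12\int_0^lw$.

We shall use repeatedly that a convergent series with locally summable Lipschitz constants can be differentiated term by term wherever all its terms are differentiable. The same holds for directional derivatives.

**Theorem 2.1.** *Let $\omega$ satisfy (2.1) and let $E\subset R^n$ be thin. There is a d.c. function $f\in C^1(R^n)$ such that*
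$$|\nabla f(x)-\nabla f(y)|\le\omega(|x-y|)\quad\text{for all }x,y,\qquad\Sigma(f)=E.$$
*It has a representation on $R^n$ with $N(g)=N(h)=E$.*

**Proof.** For empty $E$ take $f=0$. Otherwise write $E=\bigcup E_k$, where $E_k$ is nonempty, compact and nowhere dense in a d.c. hypersurface $\Gamma_k$.

Fix $k$. In suitable coordinates $\Gamma_k=\{x_n=\gamma_1(x')-\gamma_2(x')\}$ with $\gamma_1,\gamma_2$ convex. The function
$$\varphi(x)=\max\{\gamma_1(x'),x_n+\gamma_2(x')\}+|x|^2$$
has jump $1$ in the direction $e=e_n$ at every point of $\Gamma_k$.

Since $E_k$ is nowhere dense in $\Gamma_k$, there is a bounded sequence of distinct points $a_{kj}\in\Gamma_k\setminus E_k$ whose cluster set is $E_k$. Surround them by pairwise disjoint closed balls $B_{kj}\subset R^n\setminus E_k$, with radii $r_{kj}\to0$. Lemma 2.1 gives a convex function $\varphi_k$, smooth with positive definite Hessian outside $E_k$, such that $0\le\varphi_k-\varphi\le r_{kj}/8$ on $B_{kj}$.

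Write $a=a_{kj}$ and $t=r_{kj}/2$, and let $I_{kj}=[a-te,a+te]$. Then
$$\varphi_k(a+te)+\varphi_k(a-te)-2\varphi_k(a)\ge t-r_{kj}/4=t/2.$$
By convexity, $\int_{I_{kj}}\partial_s^2\varphi_k\ge\frac12$.

Choose $c_k>0$ so that $\sum c_k\varphi_k$ converges locally uniformly, with locally summable Lipschitz constants. Enumerate the pairs $(k,j)$ by $m=1,2,\dots$. On $I_m=I_{kj}$ apply Lemma 2.2 with both convex functions equal to $c_k\varphi_k$, and with $w=\frac12c_k\partial_s^2\varphi_k$. Thus

(2.3) $$\int_{I_m}w\ge c_k/4.$$

Take $\varepsilon\le2^{-m}$ so small that the waves are supported in $B_m=B_{kj}$, and denote the resulting convex function by $\psi_m$. Let $b_m$ be a sufficiently fine wave of either kind, with supremum norm and Lipschitz constant at most $2^{-m}$. Define

(2.4) $$f=\sum_mb_m,\qquad h=\sum_kc_k\varphi_k+\sum_m\psi_m.$$

For fixed $k$ the supports of the $b_{kj}$ are disjoint. Hence $c_k\varphi_k+\sum_{j\le J}(b_{kj}+\psi_{kj})$ is locally convex, and therefore convex. Letting $J\to\infty$ and summing over $k$, we find that $f+h$ is convex. The function $h$ is convex and differentiable outside $E$. So $f$ is d.c. and $\Sigma(f)\subseteq E$.

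We now use smooth waves, chosen so as to prevent cancellation. Let $V_I(p)$ be the supremum, over partitions of a segment $I$, of the sum of the absolute differences of consecutive chord slopes of a function $p$. This is a seminorm, possibly infinite, which is lower semicontinuous under uniform convergence. For smooth $p$ it equals $\int_I|\partial_s^2p|$.

Choose the waves successively. By the triangle inequality, one of the two signs of $b_m$ gives
$$V_{I_m}(b_1+\dots+b_m)\ge V_{I_m}(b_m)\ge c_k/16,$$
where the last inequality follows from (S) and (2.3). By lower semicontinuity, we can require all later waves to be so small in supremum norm that

(2.5) $$V_{I_{kj}}(f)\ge c_k/32.$$

Each wave is subject to only finitely many such requirements. By (S), $f$ is $C^1$ and its gradient has the stated modulus.

Let $x\in E_k$, and let $f=\bar g-\bar h$ be any representation near $x$. If one of $\bar g,\bar h$ is differentiable at $x$, then both are. Their subgradients then converge to their gradients at $x$. Along a subsequence of the segments $I_{kj}$ tending to $x$ we obtain
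$$V_{I_{kj}}(f)\le V_{I_{kj}}(\bar g)+V_{I_{kj}}(\bar h)\to0,$$
contrary to (2.5). Thus $\Sigma(f)=E$, and the representation given by (2.4) has $N(g)=N(h)=E$. □

Theorems 1.2 and 2.1 together give the characterization.

**Corollary 2.1.** *Let $n\ge1$, $E\subseteq R^n$, and let $\omega$ satisfy (2.1). The following are equivalent:*

*(a) $E=\Sigma(f)$ for some d.c. function $f$ on $R^n$;*

*(b) $E=\Sigma(f)$ for some d.c. function $f\in C^{1,\omega}(R^n)$;*

*(c) $E$ is thin.*

Broken waves give an obstruction which remains when the differentiable term is not required to be concave.

**Theorem 2.2.** *Let $n\ge2$ and let $\omega$ satisfy (2.1). There is a Lipschitz d.c. function $f$ on $R^n$ with the following properties.*

*(1) For all $x_1,x_2$ and all $v_i\in\partial_cf(x_i)$,*

(2.6) $$(v_2-v_1,x_2-x_1)\ge-|x_2-x_1|\,\omega(|x_2-x_1|).$$

*(2) $f$ is a supremum of $C^1$ functions whose gradients have modulus $3\omega$. It is quasidifferentiable everywhere, with subdifferential $\partial_cf$.*

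*(3) For every open ball $U$ and every convex function $g$ on $U$,*
$$\mathcal H^{n-1}\big(N(f-g)\cap U\big)>0.$$

**Proof.** In every ball with rational center and radius, choose a compact nowhere dense subset of a hyperplane having positive $\mathcal H^{n-1}$ measure. The union $E$ of these sets is thin. It has $\sigma$-finite measure, and positive measure in every ball.

Carry out construction (2.4) for $E$ with broken waves. In a given direction, only countably many parallel hyperplanes meet $E$ in positive measure. Choose all the partition points in (2.2) to avoid these hyperplanes. Then $f$ is Lipschitz and d.c., and it is differentiable at $\mathcal H^{n-1}$-almost every point of $E$.

Summing the inequalities in (B) gives (2.6) for gradients on a set of full Lebesgue measure. The Clarke gradient can be computed from any such set [3], so (1) follows.

Put $\Omega(t)=\int_0^t\omega$. Integrating (2.6) along a segment gives

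(2.7) $$f(y)\ge f(x)+(v,y-x)-\Omega(|y-x|),\qquad v\in\partial_cf(x).$$

Equality holds at $y=x$, so $f$ is the supremum of the functions of $y$ on the right. The gradient of $\Omega(|y|)$ is $G(y)=\omega(|y|)y/|y|$. For $|y|\ge|y'|$ and $d=|y-y'|>0$, concavity of $\omega$ yields
$$|G(y)-G(y')|\le\omega(d)+2\omega(|y|)\min\{1,d/|y|\}\le3\omega(d).$$
Also, (2.7) shows that $f'(x,\cdot)$ is at least the support function of $\partial_cf(x)$. The opposite inequality always holds. This proves (2).

Suppose that (3) fails for some $g$ and $U$. In any fixed direction, almost every line then misses $N(f-g)\cap U$. If $B_{kj}\subset U$, we can therefore find arbitrarily small $z\perp I_{kj}$ such that $f-g$ is differentiable at every point of $I_{kj}+z$.

Along this segment $g$ has the same jumps as $f$. These are at least the jumps of $b_{kj}$, because every wave has nonnegative jumps. By (B) and (2.3), their sum is at least $c_k/8$. Thus the subgradients of $g$ on $B_{kj}$ form a set of diameter at least $c_k/8$.

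Every point of $E_k\cap U$ is a limit of such balls. Hence $g$ is not differentiable at any point of $E\cap U$. But $f$ is differentiable at almost every point of this set, so $N(f-g)\cap U$ has positive measure. This is a contradiction. □

**Corollary 2.2.** *Let $n\ge1$ and let $\omega$ be any modulus. Every d.c. function on $R^n$ satisfying (2.6) is locally the sum of a convex and a differentiable function if and only if $n=1$ or $\omega(t)=O(t)$ as $t\to0$.*

**Proof.** If $\omega(t)=O(t)$, the function is subconvex by Theorem 1.2 of [10], quoted in the Introduction. For any modulus, (2.6) implies (2.7) and hence quasidifferentiability, so Corollary 1.1 settles the case $n=1$. In the remaining case, concavity of $\omega$ gives (2.1), and Theorem 2.2 applies. □

## III

The functions of Theorem 2.1 have a representation whose singularities are all unavoidable. We now show that, for $n\ge3$, such a representation need not exist. Put
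$$J=\{x\in R^n:0<x_1<1,\ x_2=x_3=0\}.$$

**Theorem 3.1.** *Let $n\ge3$ and let $\omega$ satisfy (2.1). There is a d.c. function $f\in C^{1,\omega}(R^n)$ with the following properties.*

*(1) $\Sigma(f)=\emptyset$. Moreover, for every $\varepsilon>0$ there is a representation on $R^n$ in which all subdifferentials of both terms have diameter at most $\varepsilon$.*

*(2) In every representation on $R^n$, both terms are nondifferentiable at $\mathcal H^{n-2}$-almost every point of $J$.*

**Proof.** It suffices to treat $n=3$. For larger $n$, let $f$ be independent of the remaining variables and apply Fubini's theorem.

Let $(M_k)$ be a sequence of positive integers taking every value infinitely often. Put
$$t_k=2^{-k},\qquad l_k=t_k/M_k,\qquad d_k=(l_k,t_k^2,0).$$
For integers $j\ge0$ with $(j+1)l_k\le1$, define
$$P_{kj}=(jl_k,0,t_k),\qquad I_{kj}=\{P_{kj}+\theta d_k:0\le\theta\le1\}.$$
Each segment has positive distance from the union of the others.

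The function $\varphi(x)=\sqrt{x_2^2+x_3^4}$ is convex. It is smooth outside the $x_1$-axis, and on that axis its subdifferential has diameter $2$. On $I_{kj}$,
$$\frac{d^2\varphi}{d\theta^2}=t_k^2(1+\theta^2)^{-3/2}>t_k^2/3.$$
Consequently both functions

(3.1) $$M_kx_1^2,\qquad 3\varphi/M_k$$

have second derivative in $\theta$ greater than $W_k=t_k^2/M_k=M_kl_k^2$ on $I_{kj}$.

Apply Lemma 2.2 to the pair (3.1), with $w=W_k/|d_k|^2$, and obtain functions $\psi_{kj}$ and smooth waves $b_{kj}$. Choose the numbers $\varepsilon$ summable and so small that the waves have disjoint supports. Choose the waves with summable supremum norms and Lipschitz constants. Then $f=\sum b_{kj}$ belongs to $C^{1,\omega}$, and $\Psi=\sum\psi_{kj}$ is convex and $C^1$.

For each positive integer $M$ set
$$h_M=Mx_1^2+3\varphi/M+\Psi.$$
Then $f+h_M$ is convex. Indeed, for any finite partial sum of $f$, convexity near the support of $b_{kj}$ follows from the first function in (3.1) if $M_k\le M$, and from the second if $M_k>M$. We then pass to the limit. Since $\operatorname{diam}\partial h_M\le6/M$ everywhere and $f\in C^1$, formula (1.3) gives (1).

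Now let $f=g-h$ be any representation, and write $H(\theta)=h(P_{kj}+\theta d_k)$. On $I_{kj}$ we have $f=b_{kj}$. By (S), its second derivative in $\theta$ has absolute integral at least $W_k/4$, and it has integral zero. Its negative part therefore has integral at least $W_k/8$. Since $h$ and $f+h$ are convex,

(3.2) $$H(2)-H(1)-H(0)+H(-1)\ge W_k/8.$$

Suppose that $h$ is differentiable at $(\xi,0,0)$, where $0<\xi<1$. Subtracting a linear function from $g$ and $h$, assume that the gradient of $h$ there is zero. The Lipschitz constant $\eta(r)$ of $h$ on the ball of radius $2r$ about this point then tends to zero with $r$.

Fix $M$ and a small $r>0$, and take $k$ large with $M_k=M$. Put
$$q_k(s)=h(s,0,t_k),\qquad\Delta_j=q_k((j+1)l_k)-q_k(jl_k).$$
Consider the indices $j$ for which $[(j-1)l_k,(j+2)l_k]\subset[\xi-r/2,\xi+r/2]$. Their number $n_k$ satisfies $n_kl_k\to r$. Replacing the second coordinate by zero at the four points in (3.2) changes the left side by at most $4\eta(r)t_k^2$. Hence
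$$\Delta_{j+1}-\Delta_{j-1}\ge l_k^2\big(M/8-4\eta(r)M^2\big).$$

Sum over these $j$. The left side telescopes. By convexity, each remaining slope $\Delta_i/l_k$ lies between the chord slopes of $q_k$ on $[\xi-r,\xi-r/2]$ and on $[\xi+r/2,\xi+r]$. It follows that
$$n_kl_k^2\big(M/8-4\eta(r)M^2\big)\le\frac{4l_k}{r}\big(q_k(\xi+r)+q_k(\xi-r)-2q_k(\xi)\big).$$
Let $k\to\infty$ with $M_k=M$. For $q(s)=h(s,0,0)$ we obtain

(3.3) $$\frac{q(\xi+r)+q(\xi-r)-2q(\xi)}{r^2}\ge\frac M{32}-\eta(r)M^2.$$

Since $\eta(r)\to0$ and $M$ is arbitrary, the left side tends to infinity as $r\to0$. A convex function of one variable has a finite second derivative almost everywhere. Thus $h$ can be differentiable at $(\xi,0,0)$ only for a null set of $\xi\in(0,1)$. The same holds for $g=f+h$, and (2) is proved. □

**Remark 3.1.** The construction uses the third coordinate to separate the levels $k$. We do not know whether a d.c. function $f\in C^1(R^2)$ with $\Sigma(f)=\emptyset$ must be a difference of two convex $C^1$ functions.
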